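# Information-theoretic Limits on Compressive Classification over Arbitrary Models: Iterated Logarithms and an Exact Tradeoff

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how far the known limits on compressive classification can be improved when the classes need not be Gaussian. A class is any distribution on $\mathbb C^N$ that meets an energy constraint. The classifier takes $M$ noisy linear measurements of each of $T\ge2$ independent samples, and the signal-to-noise ratio $\rho$ grows with $M,N,T$ fixed. With a fixed sensing matrix, the classification capacity is $MT\log\rho-T\log\log\rho+O(1)$. If the matrix may change between samples and $MT>N$, the second term depends on $g=\lfloor N/M\rfloor$. It becomes $(T/g)\log\log\rho$ for matrices scheduled in advance. For adaptive matrices its order is exactly the $(\lceil g/2\rceil+1)$-fold iterated logarithm of $\rho$. For a fixed matrix we also find the exact diversity-discrimination tradeoff at every batch length. It is attained by finitely supported classes built from Chinese remainder codes.**

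## I. INTRODUCTION

A compressive classifier must name the source of a high-dimensional signal from a few noisy linear measurements. Nokleby, Calderbank and Rodrigues [1] introduced two measures of how well this can be done when the classes are as favorable as possible. The *classification capacity* counts the classes that can be told apart in long batches. The *diversity-discrimination tradeoff* (DDT), modeled on [2], gives the best error probability $\rho^{-d}$ for $\rho^r$ classes. For zero-mean Gaussian classes they reduced both to non-coherent multiple-antenna (MIMO) communication [3]. The capacity pre-log is then $M^*(M-M^*)$ with $M^*=\min\{T,\lfloor M/2\rfloor\}$, and subspaces attain it.

Related work treats random linear and affine subspaces [4], measurement counts for given Gaussian classes [5], and adaptive sensing algorithms for Gaussian mixtures [6], [7]. Nonparametric classes are studied in [8] with the number of samples tending to infinity.

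We take up two questions raised by [1]. Its conclusion notes that coherent MIMO results bound classifiers over arbitrary statistical models, without saying whether such bounds can be reached. It also asks what can be gained from the $N-M$ ambient dimensions that its schemes leave unused.

For batch classification over arbitrary models, the coherent bound is $MT\log\rho+O(1)$. We show that the pre-log $MT$ is achievable, whereas the Gaussian pre-log never exceeds $M^2/4$. When $MT>N$, however, the gap to the coherent bound is unbounded. Our main result, Theorem 1, determines this gap to within $O(1)$ for fixed and scheduled sensing, and to within a constant factor for adaptive sensing. In the adaptive case, every $2M$ additional ambient dimensions apply one more logarithm to the gap. Theorem 2 gives the exact DDT for fixed sensing.

Both converses rest on one conflict. A concentrated class produces repeated samples, and a repeated sample eventually carries no new information. A diffuse class spends measurements on its own internal randomness.

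Several ingredients have precedents. The noiseless finite-alphabet analogue of fixed sensing is the multinomial channel [9], which also underlies large-alphabet universal coding [10]. Uniform distributions on subsets are the inputs of the coupon-collector channel [11]. A similar balance produces the $\log\log$ term that Wang and Wornell found for the Poisson channel [12]. Our adaptive scheme uses a tower of parameters like the one in the set-disjointness protocol of Sağlam and Tardos [13], although our converse is different. We also use the duality bound on mutual information [14], residues modulo primes as in [15], [16], and a second-moment count in the style of Johnson [17]. To our knowledge, neither the capacity expansions nor the exact DDT was known.

Section II gives the model. Section III treats batch classification, Section IV treats the DDT, and Section V concludes.

## II. SYSTEM MODEL

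### A. Signal Model

Throughout, $M\le N$ and $T\ge2$. A class $i$ is drawn uniformly from $n$ classes. At index $k\in\{1,\dots,K\}$ the classifier receives

$$y_t[k]=\sqrt\rho\,\Phi_t[k]\,x_t[k]+z_t[k],\qquad 1\le t\le T. \tag{1}$$

Given $i$, the signals are independent and $x_t[k]$ has law $P_{i,k}$ on $\mathbb C^N$. The noise vectors are independent $\mathcal{CN}(0,I_M)$. With $\mathcal E(P)=\mathbb E_P\|x\|^2$, the constraints are those of [1]:

$$\|\Phi_t[k]\|_F^2\le M,\qquad \frac1K\sum_k\mathcal E(P_{i,k})\le N\quad\text{for every } i. \tag{2}$$

We distinguish three sensing modes.

- *Fixed:* all $\Phi_t[k]$ are equal, as in [1].
- *Scheduled:* $\Phi_t[k]$ may depend on $(k,t)$.
- *Adaptive:* $\Phi_t[k]$ may be any measurable function of the earlier outputs.

Logarithms are natural, and $\log^{(s)}$ and $\exp^{(s)}$ denote $s$-fold iterates. We put

$$g=\lfloor N/M\rfloor,\qquad L=\lceil g/2\rceil .$$

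Thus $MT>N$ is equivalent to $T\ge g+1$. We always take $\rho$ large. Implied constants depend only on $M,N,T$, and in Section IV also on $K$.

### B. Information Revealed by a Measurement

Fix $P$ with finite energy. For an $N\times N$ matrix $B\succeq0$, define

$$F(B)=I(x;\sqrt\rho B^{1/2}x+z),\qquad x\sim P,$$

where $z$ is standard complex Gaussian noise.

If $\Phi^H\Phi\preceq\Phi'^H\Phi'$, then $\Phi=W\Phi'$ for a contraction $W$. A measurement through $\Phi$ can therefore be *simulated* from a measurement $y'$ through $\Phi'$, as $Wy'+(I-WW^H)^{1/2}z''$ with fresh noise $z''$. Hence $I(x;\sqrt\rho\Phi x+z)=F(\Phi^H\Phi)$, and $F$ is monotone. Stacking two measurements with independent noises gives

$$F(A+B)\le F(A)+F(B). \tag{3}$$

We also use a standard consequence of data processing. For laws $\mathbb Q,\mathbb P$ and any event $\mathcal A$,

$$\mathbb Q(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}\le D(\mathbb Q\|\mathbb P)+\log2. \tag{4}$$

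## III. BATCH CLASSIFICATION

### A. Classification Capacity

**Definition 1:** A rate $R$ is achievable in a sensing mode if there are classes, sensing matrices and decision rules satisfying (2), with $n\ge e^{KR}$, whose average error probability $P_e$ tends to zero as $K\to\infty$. The suprema of the achievable rates in the three modes are $C^{\rm fix}$, $C^{\rm sch}$ and $C^{\rm ad}$.

For the converse we study a single index and drop $k$. A *policy* gives each $\Phi_t$ as a function of $y_{<t}$, and we write $A_t=\Phi_t^H\Phi_t$. A policy and a law $P$ define two laws for $y=(y_1,\dots,y_T)$:

- the true law $\mathbb P$, in which a fresh $x_t\sim P$ is measured at each time;
- the *frozen* law $\mathbb Q$, in which a single $x\sim P$ is measured at all times.

Put $G=\sum_t\mathbb E_{\mathbb P}F(A_t)$. This is the information spent on randomness within the class. By the chain rule, the differential entropy of $y$ under $\mathbb P$ is

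$$h(y)=G+MT\log(\pi e). \tag{5}$$

Let $m=2$ for fixed sensing and $m=g+1$ otherwise. In Lemmas 1–3 we assume $T\ge m$. A *test set* is any set $S$ of $m$ times, except that for adaptive sensing only $S=\{1,\dots,m\}$ is allowed. The stack $\Psi_S$ of the matrices $\Phi_t$, $t\in S$, has $mM$ rows and rank at most $mM-1$. Define

$$E_S=\Big\{y:\ \min_{\xi\in\mathbb C^N}\big(\|y_S-\sqrt\rho\Psi_S\xi\|^2+\|\xi\|^2\big)\le\tfrac12\log\rho\Big\}.$$

On this event the outputs in $S$ look like measurements of a single signal. Taking $\xi=x$ and using Markov's inequality gives

$$\mathbb Q(E_S)\ge1-O\big((\log\rho)^{-1/2}\big)\quad\text{if }\mathcal E(P)\le\sqrt{\log\rho}. \tag{6}$$

### B. Classification Capacity Bounds

We first show that both $G$ and $\mathbb P(E_S)$ reduce the capacity.

**Lemma 1:** Fix a sensing mode and let $\Gamma=\Gamma(\rho)\le\sqrt{\log\rho}$. Suppose that for every policy of that mode and every $P$ with $\mathcal E(P)\le\sqrt{\log\rho}$, some test set satisfies

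$$G+\tfrac12\mathbb P(E_S)\log\rho\ge\Gamma. \tag{7}$$

Then the capacity in that mode is at most $MT\log\rho-\Gamma+O(1)$.

*Proof:* Let $\gamma$ be the $\mathcal{CN}(0,\rho I_M)$ density. Let $f_S$ be the density of $y_S$ when one vector $\xi\sim\mathcal{CN}(0,I_N)$ is measured at all times in $S$. For adaptive and non-adaptive policies alike,

$$f_S(y_S)=\pi^{-N-mM}\int\exp\big(-\|\xi\|^2-\|y_S-\sqrt\rho\Psi_S\xi\|^2\big)\,d\xi ,$$

with $\Psi_S$ evaluated at $y_S$. This equals $\pi^{-mM}e^{-\mu}/\det(I+\rho\Psi_S^H\Psi_S)$, where $\mu$ is the minimum in the definition of $E_S$. The determinant is at most $(1+\rho mM)^{mM-1}$. So on $E_S$,

$$-\log f_S\le(mM-\tfrac12)\log\rho+O(1).$$

Let $f$ be the equal-weight mixture of $\prod_t\gamma(y_t)$ and the densities $f_S(y_S)\prod_{t\notin S}\gamma(y_t)$ over all test sets. It depends on the policy but not on $P$. For every test set,

$$-\log f(y)\le MT\log\rho-\tfrac12\mathbf 1_{E_S}\log\rho+\|y\|^2/\rho+O(1).$$

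Take expectations, using (5) and $\mathbb E\|y_t\|^2\le\rho M\mathcal E(P)+M$. This gives

$$D(\mathbb P\|f)\le MT\log\rho-G-\tfrac12\mathbb P(E_S)\log\rho+MT\mathcal E(P)+O(1).$$

Either (7) applies or $\mathcal E(P)\ge\Gamma$. Hence for every $P$,

$$D(\mathbb P\|f)\le MT\log\rho-\Gamma+(MT+1)\mathcal E(P)+O(1). \tag{8}$$

In a batch, the outputs of earlier indices determine the policy at index $k$. Use the corresponding $f$ as the conditional reference density at that index. The resulting reference law does not depend on $i$, so the mutual information between $i$ and the outputs is at most the average divergence from it. By the chain rule, (8) and (2), this is at most $K(MT\log\rho-\Gamma+O(1))$. Fano's inequality finishes the proof. ∎

Using only $\prod_t\gamma(y_t)$ in this argument gives the coherent bound $MT\log\rho+O(1)$ for all modes and all dimensions.

The next two lemmas show that $E_S$ cannot be very rare when $G$ is small.

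**Lemma 2:** Let the policy be fixed or scheduled, with $\mathcal E(P)\le\sqrt{\log\rho}$ and $G\le T\log\log\rho$. Then some test set satisfies

$$\mathbb P(E_S)\ge\exp\big(-(m-1)G/T-1\big).$$

*Proof:* Let $S$ consist of $m$ times with the smallest values of $F(A_t)$. The law $\mathbb P_S$ of $y_S$ is the product of the marginals of $\mathbb Q_S$. Therefore

$$D(\mathbb Q_S\|\mathbb P_S)=\sum_{t\in S}F(A_t)-I_{\mathbb Q}(x;y_S)\le\sum_{t\in S}F(A_t)-\max_{t\in S}F(A_t)\le\frac{m-1}{T}G.$$

Apply (4) and (6), noting that $G(\log\rho)^{-1/2}\to0$ and $\log 2<1$. ∎

An adaptive policy can reserve its most revealing measurements for rare histories, so they contribute little to $G$. The following lemma limits this effect. Its key step uses linearity to dominate a random measurement matrix by a deterministic one.

**Lemma 3:** There is a constant $c$ such that, for every adaptive policy and every $P$ with $\mathcal E(P)\le\sqrt{\log\rho}$, the test set $S=\{1,\dots,g+1\}$ satisfies

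$$\mathbb P(E_S)\ge1/\exp^{(L)}\big(c(G+1)\big).$$

*Proof:* Let $\epsilon=1/(8g)$. We construct deterministic matrices $B_1,\dots,B_g\succeq0$ such that the events

$$\mathcal V_s=\{A_t\preceq B_t\text{ for all }t\le s\}$$

satisfy $\mathbb Q(\mathcal V_s)\ge1-2s\epsilon$. Note that $\mathcal V_s$ is determined by $y_{<s}$. Put $b_s=\sum_{t\le s}F(B_t)$. For $s\le0$, let $b_s=0$ and let $\mathcal V_s$ be the sure event.

*Step 1: Change of measure.* Suppose $B_1,\dots,B_s$ have been chosen, where $0\le s\le g$. We claim that every event $\mathcal A\subseteq\mathcal V_s$ determined by $y_1,\dots,y_{s+1}$ satisfies

$$\mathbb Q(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}\le gb_s+1. \tag{9}$$

Modify the policy at times $t\le s$, replacing $\Phi_t$ by $0$ whenever $A_t\not\preceq B_t$. Call the resulting laws $\mathbb P'$ and $\mathbb Q'$. The densities are unchanged on $\mathcal V_s$, so the two probabilities of $\mathcal A$ are unchanged.

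Under $\mathbb Q'$, the outputs $y_1,\dots,y_s$ can be simulated in order from the non-adaptive measurements $\sqrt\rho B_t^{1/2}x+z'_t$, $t\le s$. Hence $I_{\mathbb Q'}(x;y_{\le s})\le b_s$.

Given $y_{<t}$, both laws generate $y_t$ through the same channel. Its input has law $\mathbb Q'(x\mid y_{<t})$ in one case and $P$ in the other. The chain rule and data processing give

$$D(\mathbb Q'_{\le s+1}\|\mathbb P'_{\le s+1})\le\sum_{t=2}^{s+1}I_{\mathbb Q'}(x;y_{<t})\le sb_s .$$

Now (4) gives (9). No bound on $A_{s+1}$ was needed.

*Step 2: Choice of $B_s$.* Let $1\le s\le g$ and put

$$\tau=(G+1)\exp\big((gb_{s-2}+1)/\epsilon\big),\qquad \mathcal A=\mathcal V_{s-1}\cap\{F(A_s)>\tau\}.$$

If $s=1$, then $A_1$ is deterministic and $\mathcal A$ is empty. If $s\ge2$, then $\mathcal A$ lies in $\mathcal V_{s-2}$ and is determined by $y_1,\dots,y_{s-1}$. Markov's inequality gives $\mathbb P(\mathcal A)\le G/\tau$. So (9), with $s-2$ in place of $s$, gives $\mathbb Q(\mathcal A)\le\epsilon$.

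Let $\tilde A=A_s\mathbf 1\{F(A_s)\le\tau\}$ and $\bar B=\mathbb E_{\mathbb Q}\tilde A$. The mean of a bounded random vector in finite dimension lies in the convex hull of its values. By Carathéodory's theorem, $\bar B$ is a convex combination of $N^2+1$ positive semidefinite matrices on which $F\le\tau$. Monotonicity and (3) give $F(\bar B)\le(N^2+1)\tau$.

Almost surely the range of $\tilde A$ lies in that of $\bar B$. Thus $\tilde A\preceq\operatorname{tr}(\bar B^+\tilde A)\,\bar B$, where $\bar B^+$ is the pseudoinverse. The trace has $\mathbb Q$-mean at most $N$. Set $B_s=8gN\bar B$. By Markov's inequality, $\mathbb Q(\tilde A\not\preceq B_s)\le\epsilon$. Therefore

$$\mathbb Q(\mathcal V_s)\ge\mathbb Q(\mathcal V_{s-1})-2\epsilon,\qquad F(B_s)\le8gN(N^2+1)\tau,$$

where the second bound uses (3).

*Step 3: The recursion.* Since $b_s$ is nondecreasing, summing the last bound gives

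$$b_s\le c_1(G+1)\exp(c_1b_{s-2})$$

for a constant $c_1$. Starting from $b_{-1}=b_0=0$, we obtain $b_g\le\exp^{(L-1)}(c_2(G+1))$ for a constant $c_2$.

By (6) and $\mathbb Q(\mathcal V_g)\ge3/4$, we have $\mathbb Q(E_S\cap\mathcal V_g)\ge1/2$. Applying (9) with $s=g$ to this event gives $\log(1/\mathbb P(E_S))\le2(gb_g+1)$, which proves the lemma. ∎

We now construct classes that meet these bounds.

**Lemma 4:** The capacities satisfy

$$\begin{aligned}C^{\rm fix}&\ge MT\log\rho-T\log\log\rho-O(1),\\ C^{\rm sch}&\ge MT\log\rho-(T/g)\log\log\rho-O(1),\\ C^{\rm ad}&\ge MT\log\rho-2MT\log^{(L+1)}\rho-O(1).\end{aligned}$$

If $MT\le N$, then $C^{\rm sch}\ge MT\log\rho-O(1)$.

*Proof:* We use one policy at every index, together with laws $P_\theta$ supported in $\{\|x\|^2\le N\}$. This defines a memoryless channel from $\theta$ to $y$. By the channel coding theorem, the capacity is at least $I(\theta;y)$ for any distribution of $\theta$.

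*Scheduled and fixed sensing.* Use only the first $gM$ coordinates. Let $\theta$ consist of $J$ independent points, uniform in the unit ball of $\mathbb C^{gM}$, and let $P_\theta$ be uniform on these points. Take $\Phi_t=v_t\otimes I_M$, where $v_t$ is the unit row vector proportional to $(1,t,\dots,t^{g-1})$. Any set of at most $g$ of the $v_t$ is linearly independent.

Let $\sigma\in\{1,\dots,J\}^T$ list the labels of the sampled points. Then

$$I(\theta;y)\ge I(\theta;y\mid\sigma)-T\log J .$$

Suppose no label occurs more than $g$ times. Then $(\Phi_tx_t)_{t\le T}$ is the image of at most $T$ of the points under a linear map onto $\mathbb C^{MT}$. Up to relabeling there are $O(1)$ such maps, so this vector has density $O(1)$. For such $\sigma$, the conditional information is at least $MT\log\rho-O(1)$.

The remaining $\sigma$ have probability at most $2^TJ^{-g}$. Taking $J=\lceil(\log\rho)^{1/g}\rceil$ proves the second bound. The same construction with $1$ in place of $g$ uses a fixed matrix and proves the first. If $MT\le N$, then $T\le g$ and we may take $J=1$.

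*Adaptive sensing.* Set $J_L=\lceil\log\rho\rceil$ and $J_\ell=\lceil\log J_{\ell+1}\rceil$ for $1\le\ell<L$. Then $\log J_1=\log^{(L+1)}\rho+O(1)$.

Since $2L-1\le g$, we can reserve blocks $u_1,\dots,u_L,w_1,\dots,w_{L-1}\in\mathbb C^M$ of $x$ and set the other coordinates to zero. The parameter $\theta$ consists of vectors $\alpha_{\ell,j}$ for $\ell\le L$ and $0\le j<J_\ell$, and vectors $\beta_\ell$ for $\ell<L$. All are independent and uniform in the ball of radius $1/8$ in $\mathbb C^M$. By convention $w_L=\beta_L=0$.

To sample from $P_\theta$, draw independent uniform labels $j_\ell\in\{0,\dots,J_\ell-1\}$ and put

$$u_\ell=(j_\ell e_1+\alpha_{\ell,j_\ell})/J_\ell,\qquad w_\ell=\beta_\ell/J_\ell ,$$

where $e_1$ is the first coordinate vector. Every block has norm at most $1$, so $\|x\|^2\le N$.

The policy has a state $\ell$, initially $1$. At time $t$ it measures

$$\Phi_tx=\big(u_\ell+(t/T)w_\ell\big)/\sqrt2 ,$$

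which satisfies (2). It reads a label by rounding the real part of the first entry of $\sqrt{2/\rho}\,J_\ell\,y_t$. If this label has already been read in the current state and $\ell<L$, the policy moves to state $\ell+1$.

All labels are read correctly on the event $\mathcal Z=\{\max_t\|z_t\|\le\rho^{1/4}\}$, which has probability $1-O(\rho^{-1/2})$. Let $\sigma$ be the sequence of labels that an error-free reader would see. It is independent of $\theta$ and the noise, and it determines the states $\ell(t)$. Given $\mathcal Z$ it is a function of $y$. Hence

$$I(\theta;y)\ge\Pr(\mathcal Z)\,I(\theta;y\mid\sigma,\mathcal Z)-\log2. \tag{10}$$

Fix a $\sigma$ with no repeated label in state $L$. The map from $\theta$ to

$$\big(\alpha_{\ell(t),\sigma_t}+(t/T)\beta_{\ell(t)}\big)_{t\le T}$$

is onto $\mathbb C^{MT}$. Indeed, each state below $L$ contains at most one repetition, and its two occurrences have different coefficients on $\beta_\ell$. As before, this vector has density $O(1)$. The noise conditioned on $\mathcal Z$ has entropy at most $O(1)$. So the conditional information for this $\sigma$ is at least

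$$MT\log\rho-2M\sum_t\log J_{\ell(t)}-O(1).$$

A repetition in state $\ell$ requires two of the $T$ samples to share their $\ell$th label, which has probability at most $T^2/J_\ell$. Discarding the sequences with a repetition in state $L$ therefore costs $O(1)$. State $\ell+1$ is reached only after a repetition in state $\ell$, so

$$\mathbb E\log J_{\ell(t)}\le\log J_1+\sum_{\ell<L}\frac{T^2\log J_{\ell+1}}{J_\ell}\le\log J_1+LT^2 .$$

Substituting into (10) proves the third bound. ∎

**Theorem 1:** Fix $M\le N$ and $T\ge2$, and let $\rho\to\infty$. Over arbitrary classes satisfying (2),

$$C^{\rm fix}=MT\log\rho-T\log\log\rho+O(1).$$

If $MT>N$, then with $g=\lfloor N/M\rfloor$,

$$\begin{aligned}C^{\rm sch}&=MT\log\rho-\frac Tg\log\log\rho+O(1),\\ C^{\rm ad}&=MT\log\rho-\Theta\big(\log^{(\lceil g/2\rceil+1)}\rho\big).\end{aligned}$$

If $MT\le N$, both $C^{\rm sch}$ and $C^{\rm ad}$ equal $MT\log\rho+O(1)$.

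*Proof:* Lemma 4 gives the lower bounds, and the coherent bound completes the case $MT\le N$. It remains to verify (7).

For fixed and scheduled sensing we claim that (7) holds with $\Gamma=\frac T{m-1}\log\log\rho-O(1)$. This is immediate if $G>T\log\log\rho$. Otherwise put $u=\log\log\rho-(m-1)G/T$. By Lemma 2, the left side of (7) is at least

$$\frac T{m-1}(\log\log\rho-u)+\tfrac12e^{u-1}\ge\frac T{m-1}\log\log\rho-O(1).$$

For adaptive sensing, suppose first that $c(G+1)\le\log^{(L)}\sqrt{\log\rho}$. Then Lemma 3 gives $\mathbb P(E_S)\log\rho\ge\sqrt{\log\rho}$. Otherwise $G\ge c^{-1}\log^{(L)}\sqrt{\log\rho}-1$. In both cases (7) holds with $\Gamma=c'\log^{(L+1)}\rho$ for a constant $c'>0$. Lemma 1 completes the proof. ∎

**Remark 1:** Table I lists the first cases. Adaptivity changes the order of the gap exactly when $3M\le N<MT$. The period of two in $g$ appears on both sides of the proof. The construction spends two blocks, $u_\ell$ and $w_\ell$, on each additional level, and the recursion in Lemma 3 bounds $b_s$ in terms of $b_{s-2}$.

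**Table I.** The gap $MT\log\rho-C$ when $MT>N$. The fixed and scheduled columns hold up to $O(1)$.

| $g$ | Fixed | Scheduled | Adaptive |
|---|---|---|---|
| 1 | $T\log^{(2)}\rho$ | $T\log^{(2)}\rho$ | $\Theta(\log^{(2)}\rho)$ |
| 2 | $T\log^{(2)}\rho$ | $(T/2)\log^{(2)}\rho$ | $\Theta(\log^{(2)}\rho)$ |
| 3 | $T\log^{(2)}\rho$ | $(T/3)\log^{(2)}\rho$ | $\Theta(\log^{(3)}\rho)$ |
| 4 | $T\log^{(2)}\rho$ | $(T/4)\log^{(2)}\rho$ | $\Theta(\log^{(3)}\rho)$ |
| 5 | $T\log^{(2)}\rho$ | $(T/5)\log^{(2)}\rho$ | $\Theta(\log^{(4)}\rho)$ |

## IV. ONE-SHOT CLASSIFICATION

We now hold the batch length fixed and let $\rho\to\infty$. Sensing is fixed throughout this section. The one-shot problem of [1] is the case $K=1$, and the same proof covers every $K$.

### A. Diversity-discrimination Tradeoff

**Definition 2:** A family of problems indexed by $\rho$ has discrimination gain $r$ and diversity gain $d$ if

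$$\lim_{\rho\to\infty}\frac{\log n}{K\log\rho}=r,\qquad\liminf_{\rho\to\infty}\frac{-\log P_e}{K\log\rho}=d .$$

The tradeoff $d_K^*(r)$ is the supremum of $d$ over all families with discrimination gain $r$ that satisfy (2).

### B. DDT Bounds

We begin with a finite problem. Samples from a small set often repeat, and large sets must overlap. The lemma accounts for both effects.

**Lemma 5:** For $1\le i\le n$ and $1\le k\le K$, let $\mathcal S_{i,k}$ be a subset of size $J_k$ of an alphabet of size $Q$. A uniformly chosen class $i$ emits $T$ independent uniform samples from each $\mathcal S_{i,k}$. If $j_1,\dots,j_K\in\{1,\dots,T\}$ and $n\ge4\prod_k(Q/J_k)^{j_k}$, then every classifier has

$$P_e\ge\tfrac14(8K)^{-2KT}\prod_k\max\Big\{\frac1{J_k},\frac{J_k}Q\Big\}^{T-j_k}.$$

*Proof:* Given any collection of the samples, the posterior of $i$ is uniform on the classes consistent with them. Let $\mathbf v$ consist of the first $j_k$ samples at each index $k$. Draw $i'$ from the posterior given $\mathbf v$, using fresh randomness. Each possible value of $\mathbf v$ contributes $1/(n\prod_kJ_k^{j_k})$ to $\Pr(i'=i)$. Hence $\Pr(i'=i)\le1/4$.

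Put $\epsilon=1/(8K)$ and fix $k$. Let $v$ be the first sample at index $k$, and condition on the rest of $\mathbf v$. Suppose that $\nu$ classes are consistent with the rest, and that $\nu_v$ of these are also consistent with $v$.

The value $v$ has probability $\nu_v/(\nu J_k)$. So the event $\nu_v<\epsilon\nu J_k/Q$ has probability at most $\epsilon$. Outside this event, each possible triple $(i,i',v)$ has probability

$$\frac1{\nu J_k\nu_v}\le\frac Q{\epsilon\nu^2J_k^2}.$$

A possible triple has $v\in\mathcal S_{i,k}\cap\mathcal S_{i',k}$. So at most $\nu^2\epsilon^2J_k^2/Q$ triples have an intersection smaller than $\epsilon^2J_k^2/Q$, and they contribute at most $\epsilon$.

A union bound over $k$ shows that, with probability at least $1/2$, we have $i'\ne i$ and

$$|\mathcal S_{i,k}\cap\mathcal S_{i',k}|\ge\max\{1,\epsilon^2J_k^2/Q\}\quad\text{for all }k.$$

Given such $(i,i',\mathbf v)$, each remaining sample at index $k$ falls in this intersection independently, with probability at least $\epsilon^2\max\{1/J_k,J_k/Q\}$. If all of them do, at least two classes are consistent with the data. On such data every classifier errs with probability at least $1/2$. ∎

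**Theorem 2:** For fixed sensing, $M\le N$, $T\ge2$, $K\ge1$ and $r>0$,

$$d_K^*(r)=\frac1K\sup_{a\in[0,M/2]^K}\ \min\Big\{\sum_k(T-j_k)a_k:\ j\in\{1,\dots,T\}^K,\ \sum_kj_k(M-a_k)<Kr\Big\}, \tag{11}$$

where the minimum of the empty set is $\infty$.

*Proof:* *Converse.* By (2), $\|\sqrt\rho\Phi x\|^2\le2\rho MKN$ with probability at least $1/2$ under every $P_{i,k}$. Cover this ball by $Q=\Theta(\rho^M)$ disjoint unit cubes of $\mathbb R^{2M}$, and give each cube its probability under the law of $\sqrt\rho\Phi x$.

Cubes of probability below $1/(4Q)$ carry total mass at most $1/4$. Sort the others into $O(\log\rho)$ dyadic levels by probability. Some level has mass $\Omega(1/\log\rho)$. Keep at least half of its cubes, so that the number kept is a power of two. This gives a set $\mathcal S_{i,k}$ of cubes, each of probability $\Omega(1/(|\mathcal S_{i,k}|\log\rho))$.

The noise density is at least $\pi^{-M}e^{-2M}$ at any difference of two points in one cube. So the density of $y_t[k]$ under class $i$ is at least $\Omega(1/\log\rho)$ times the uniform density on the union of $\mathcal S_{i,k}$. By the pigeonhole principle, a fraction $\Omega((\log\rho)^{-K})$ of the classes have the same sizes $J_k=|\mathcal S_{i,k}|$ for all $k$.

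If $p_i$ is the density of all outputs under class $i$, the optimal error probability is

$$\frac1n\int\Big(\sum_ip_i-\max_ip_i\Big).$$

The integrand is homogeneous and nondecreasing in each $p_i$. Replace $p_i$ by its lower bound for the retained classes, and by zero for the others. It follows that $P_e$ is at least $\rho^{-o(1)}$ times the optimal error probability in Lemma 5, with $\rho^{Kr-o(1)}$ classes.

Pass to a subsequence on which $\log J_k/\log\rho\to\tilde a_k\in[0,M]$, and put $a_k=\min\{\tilde a_k,M-\tilde a_k\}$. Since $a_k\le\tilde a_k$, every $j$ that is feasible for $a$ in (11) satisfies $\sum_kj_k(M-\tilde a_k)<Kr$. Lemma 5 then applies for large $\rho$ and gives

$$P_e\ge\rho^{-\sum_k(T-j_k)a_k-o(1)} .$$

*Achievability.* Take $\Phi=[I_M\ 0]$ and use only the first $M$ coordinates. By a volume bound, the unit ball of $\mathbb C^M$ contains $Q=\lfloor(\sqrt\rho/\log\rho)^{2M}\rfloor$ points at mutual distance at least $(\log\rho)/\sqrt\rho$. If the signals are among these points, nearest-point detection recovers all of them except with probability $e^{-\Omega(\log^2\rho)}$.

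Fix $a\in[0,M/2]^K$ and set

$$X_k=\tfrac14Q^{1-a_k/M},\qquad J_k=\Big\lceil\frac{Q^{a_k/M}}{\log^2Q}\Big\rceil,\qquad n=\big\lfloor4^{-KT}Q^{Kr/M}\big\rfloor .$$

By the prime number theorem, $[X_k,2X_k]$ contains $\Omega(\sqrt Q/\log Q)$ primes, which is more than $J_1+\dots+J_K$. Choose disjoint sets $\Pi_k$ of $J_k$ primes from these intervals.

For each $k$ there are at most $2X_kJ_k\le Q$ pairs consisting of a prime in $\Pi_k$ and a residue modulo that prime. Assign distinct points to these pairs. For $0\le i<n$, let $P_{i,k}$ be uniform on the points

$$(p,\ i\bmod p),\qquad p\in\Pi_k .$$

Suppose the samples at index $k$ show $j_k$ distinct primes. If $\sum_kj_k(M-a_k)\ge Kr$, the product of all observed primes is at least $n$, and the Chinese remainder theorem determines $i$. Any given vector $j$ occurs with probability at most

$$\prod_kT^TJ_k^{j_k-T}=\rho^{-\sum_k(T-j_k)a_k+o(1)} .$$

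Summing over the vectors with $\sum_kj_k(M-a_k)<Kr$ completes the proof. ∎

Formula (11) simplifies for one-shot problems and for long batches.

**Corollary 1:** Under the hypotheses of Theorem 2, $d_K^*(r)=\infty$ for $r\le M$ and $d_K^*(r)=0$ for $r>MT$. For $M<r\le MT$,

$$d_1^*(r)=\max_{s\in\{2,\dots,T\}}(T-s+1)\min\Big\{\frac M2,\ M-\frac rs\Big\}, \tag{12}$$

and $d_\infty(r)\le d_K^*(r)\le d_\infty(r)+M/(2K)$, where

$$d_\infty(r)=\begin{cases}MT/2-r,& r\le MT/4,\\ \big(\sqrt{MT}-\sqrt r\big)^2,& r\ge MT/4.\end{cases} \tag{13}$$

*Proof:* For $r\le M$ take $a=0$. For $r>MT$ take every $j_k=T$. Now let $M<r\le MT$.

For $K=1$, let $s\ge2$ be the least integer with $s(M-a)\ge r$. The minimum in (11) is $\max\{T-s+1,0\}\,a$, and $a\le M-r/s$. This gives the upper bound in (12). Choosing $a=\min\{M/2,M-r/s\}$, whenever it is nonnegative, gives the lower bound.

Calculus shows that

$$d_\infty(r)=\max_{0\le\lambda\le1}\Big(\frac{\lambda MT}{1+\lambda}-\lambda r\Big).$$

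Take every $a_k=\lambda M/(1+\lambda)$. Then $a_k=\lambda(M-a_k)$, and (11) gives $d_K^*\ge d_\infty$.

For the upper bound, fix $a$ and $r'\in(M,r)$. Minimize the objective in (11) over real $j_k\in[1,T]$ with $\sum_kj_k(M-a_k)\le Kr'$. An optimal vertex has at most one non-integer coordinate. Rounding it down gives a feasible point of (11) and raises the objective by at most $M/2$. By linear programming duality, the relaxed minimum is

$$\max_{\lambda\ge0}\sum_k\Big(\min\big\{(T-1)a_k+\lambda(M-a_k),\ \lambda T(M-a_k)\big\}-\lambda r'\Big).$$

For $\lambda\le1$, the first entry of the inner minimum is nondecreasing in $a_k$ and the second is nonincreasing. Both equal $\lambda MT/(1+\lambda)$ at $a_k=\lambda M/(1+\lambda)$. For $\lambda>1$, since $M-a_k<r'$, the summand is at most $(T-2)a_k+M-r'\le MT/2-r'$. In both cases each summand is at most $d_\infty(r')$. Let $r'\uparrow r$. ∎

**Remark 2:** Take $M=4$ and $T=2$. Zero-mean Gaussian classes have no diversity beyond $r=4$, their capacity pre-log [1]. Arbitrary classes have infinite diversity up to $r=4$, and one-shot diversity $4-r/2$ for $4<r\le8$. The curve (13) has the form of the classical error exponent of a very noisy channel [18] with capacity $MT$, although it arises here as the noise vanishes.

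## V. CONCLUSION

Removing the Gaussian assumption of [1] raises the capacity pre-log to $MT$. With a fixed sensing matrix and $T\ge2$, the coherent bound is still missed by $T\log\log\rho+O(1)$, and the DDT is given exactly by (11). Neither the loss term nor the DDT depends on $N$. The extra ambient dimensions matter once the matrix can vary. For $MT>N$, scheduling divides the gap by $\lfloor N/M\rfloor$, and adaptation turns it into an iterated logarithm whose depth grows with $N/M$.

These are asymptotic statements about the best possible classes, and the classes that attain them depend on the SNR. They do not sharpen the bounds for the Gaussian family itself. We have not determined the leading constant in the adaptive gap, or the DDT under scheduled or adaptive sensing.
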